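# The Cost of Lifted Explanations for Recursive Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted explanation graphs summarize the explanations of a query independently of the population size. We ask whether recursive programs have such summaries, and what they cost. We show that every query to a function-free Param-Px program $P$ over one ordered population has one. Its probability therefore has a closed form, and can be computed in time $f(|P|)\,n^{O(1)}$ for population size $n$. If each individual has $d$ possible outcomes, both the size of the summary and the best possible $f$ lie at level $d+1$ of the fast-growing hierarchy. This is a tower of exponentials for coins, and Ackermannian for arbitrary dice. The lower bound on $f$ holds for every deterministic algorithm and needs no complexity assumption. In contrast, graphs of elementary size approximate the probabilities of a query and of its negation to any relative error, for all $n$ at once.

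## 1 Introduction

**Background.** Inference in PRISM-like languages collects the explanations of a query in a graph and computes a probability over that graph. Nampally and Ramakrishnan (2016) introduced Param-Px, in which random variables are indexed by an ordered population. They also introduced *lifted explanation graphs*, whose nodes refer to quantified individuals. One such graph can describe a query for every population size.

**Driving Problem.** A recursive program has derivations that mention arbitrarily many individuals, while a lifted graph has a fixed number of variables. *Can the explanations of a recursive program always be lifted, and if so, at what cost?*

**Illustration.** Consider the following program over a population of fair coins.

```
q      :- msw(toss,X,h), X < Y, run(Y).
run(X) :- msw(toss,X,h), X < Y, run(Y).
run(X) :- msw(toss,X,t).
```

It has derivations of every length, but `q` holds exactly when some head precedes some tail. A graph with two variables expresses this, and the probability is $1-(n+1)2^{-n}$. We will see that recursion always collapses in this way, but that it can do so very late. Section 3.2 gives a 17-clause program about coins with an explanation of more than $2^{2059}$ tosses, none of which can be deleted.

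**State of the Art, and Our Solution.** Nampally and Ramakrishnan observe that their graphs are often independent of the population, and they compute probabilities for graphs with a *frontier subsumption* property. They give no general guarantee for recursive programs.

A class of models is *domain-liftable* if inference for each fixed model is polynomial in $n$ (Van den Broeck 2011). Two-variable logic with counting and a linear order is such a class (Tóth et al. 2026). Several richer classes are not, under complexity assumptions (Jaeger 2015; Beame et al. 2015).

We show that Param-Px is domain-liftable with no restriction on recursion, arity or the number of variables, and we determine the dependence on the program. We know of no earlier domain-liftable class for which this dependence was shown not to be primitive recursive.

**Contributions.** Let $F_j$ be the $j$th fast-growing function.

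1. Every query has a lifted representation of size at most $F_{d+1}$ of an elementary function of $|P|$. This level is optimal for every $d\ge2$ (Theorems 3 and 5).
2. Exact inference is possible with the same dependence on $|P|$, and unconditionally impossible with any dependence from a lower level (Theorems 6 and 7). Unless $\mathrm{EXP}=\mathrm{NEXP}$, even time $n^{f(|P|)}$ is impossible for primitive recursive $f$ (Theorem 8).
3. Relative approximation of a query and of its negation has only elementary cost (Theorem 9). The same holds for additive approximation under positive evidence or under negative evidence, but not under both together.

Section 2 fixes the language. Sections 3 and 4 treat explanations and inference, and Section 5 discusses related work. Proofs are in the appendix.

## 2 Recursive Param-Px Programs

### 2.1 Programs and Worlds

A *program* is a finite set of definite clauses without function symbols. There is one population, $\{0,\dots,n-1\}$, with no distinguished elements. Each variable is either an *instance variable*, ranging over the population, or ranges over the constants of the program. We omit the `in` goals that declare instance variables.

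Clause bodies contain user-defined atoms, constraints $X<Y$, $X=Y$ and $X\ne Y$ on instance variables, and atoms `msw(s,X,v)`. The last says that switch $s$ has outcome $v$ on individual $X$. Each switch lists finitely many outcomes with positive probabilities, given as fractions of binary integers. All switch instances are independent.

The size $|P|$ is the length of the program in bits, excluding $n$. A *query* is a nullary predicate of $P$.

**Definition 1 (Worlds).** A *letter* is a joint outcome of all switches on one individual. Let $\Sigma$ be the set of letters and $d=|\Sigma|$. We assume $d\ge2$, and note that $d\le2^{|P|}$. We write $\pi(a)$ for the probability of a letter, and extend $\pi$ to sets of letters by sums and to words by products.

A *world* is a word $w\in\Sigma^n$. For a query $q$, let $L=L(q)$ be the set of worlds, of all sizes, in which $q$ is derivable. Then
$$\Pr\nolimits_n(q)=\sum_{w\in L\cap\Sigma^n}\pi(w).$$

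Programs can equally be evaluated on infinite linear orders whose points carry letters. Since clauses contain no negation, the following is immediate by induction on derivations.

**Lemma 1 (Insertion).** *An injection that preserves order and letters maps derivations to derivations. A derivation also remains valid in any suborder containing the points it mentions.*

Thus $L$ is closed under inserting letters. A *minimal explanation* is a word of $L$ with no proper subsequence in $L$.

### 2.2 Fast-Growing Functions

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, where superscripts denote iteration. Then $F_2(x)=2^{x+1}(x+1)-1$, and $F_3$ grows like a tower of exponentials. The Ackermannian function is $F_\omega(x)=F_{x+1}(x)$. For $j\ge2$, let $\mathscr F_j$ be the class of functions computable in time bounded by a fixed iterate of $F_j$.

We use the following standard facts (Schmitz 2016, Section 2.2).

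- $\mathscr F_2$ is the class of elementary functions, and $\bigcup_j\mathscr F_j$ is the class of primitive recursive functions.
- Each $\mathscr F_j$ is closed under composition. Each of its members is bounded by an iterate of $F_j$, and eventually by $F_{j+1}$.
- $F_\omega$ eventually exceeds every primitive recursive function.

The definition also gives
$$F_2(F_j(x))\le F_j(x+1)\qquad(j\ge3).\tag{1}$$

## 3 Lifted Explanations for Recursive Programs

### 3.1 Existence and Size

A closed lifted explanation graph consists of a constraint $\eta$ and a decision DAG whose nodes test switches on quantified variables. The constraint is a conjunction of comparisons of a variable, or a difference of two variables, with an integer constant. The graph *holds* in a world if some assignment satisfying $\eta$ leads to a leaf labeled 1.

**Definition 2 (Lifting).** A *lifting* of $q$ is a finite set of closed lifted explanation graphs such that, in every world of every size, $q$ holds if and only if one of the graphs does. The *chain* of a word $a_1\cdots a_k$ is the graph stating that there are $X_1<\dots<X_k$ carrying these letters.

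By Lemma 1 and Higman's (1952) lemma, there are finitely many minimal explanations, and their chains form a lifting. This argument gives neither a bound nor an algorithm. For those we use the following notions.

**Definition 3 (Patterns and rich words).** A *pattern* of width $m$ is a product $J_1\cdots J_m$, where each $J_i$ is a single letter or $A^*$ for a nonempty $A\subseteq\Sigma$. The *alphabet* of a word is the set of letters occurring in it. A nonempty word is *$R$-rich* if it is a product of $R$ factors, each containing its whole alphabet.

An $R$-rich word has every word of length at most $R$ over its alphabet as a subsequence. Put $z=|P|$ and
$$T(m)=z\,(2^{z+1}zm)^z,\qquad K(m)=m+z^{T(m)+1}+1 .$$

**Lemma 2 (Short witnesses).**

*(a) If a pattern $J_1\cdots J_m$ meets $L$, then $L$ contains a word $u_1\cdots u_m$ of length less than $K(m)$, with each $u_i\in J_i$.*

*(b) If $w\in L$ is a product of at most $m$ pieces, each a single letter or a $K(m)$-rich word, then $w$ has a subsequence in $L$ of length less than $K(m)$.*

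A factorization of a minimal explanation therefore has a piece that is not rich, unless all pieces are letters. Such a piece splits into boundedly many pieces over smaller alphabets. Repeating this gives the bound.

**Theorem 3 (Size of liftings).** *There is an elementary function $e$ such that every minimal explanation of every query has length at most $F_{d+1}(e(|P|))$.*

The lifting can thus be computed by evaluating the program on all worlds up to that size.

### 3.2 Rulers

A definite program cannot state that two individuals are adjacent, because inserting a third preserves all derivations. It can, however, exploit a tight budget. If an interval holds exactly $2^{i+1}-1$ copies of a letter, then a copy with at least $2^i-1$ others on each side is the middle one. The program below uses the part of the population it has already measured to index this halving.

**Definition 4 (Ruler).** The *ruler* with parameters $d\ge2$ and $r\ge1$ has a fair switch `roll` with outcomes $1,\dots,d$. We use three abbreviations:

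- `CHAIN` states that $X_0<\dots<X_r$ all roll $d$.
- `MID` is `far_j(I,X,Z), msw(roll,Z,j), far_j(I,Z,Y)`.
- `succ` is `next_1`.

The clauses, for $0\le i<r$ and $1\le j<d$, are:

```
first(X_0)          :- CHAIN.
last(X_r)           :- CHAIN.
next_d(X_i,X_{i+1}) :- CHAIN.

far_j(I,X,Y)   :- first(I), X < Y.
far_j(J,X,Y)   :- succ(I,J), MID.
tight_j(I,X,Y) :- next_{j+1}(X,Y), use(X,I).
tight_j(I,X,Z) :- succ(I,J), tight_j(J,X,Y), MID.
tight_j(I,Z,Y) :- succ(I,J), tight_j(J,X,Y), MID.
next_j(X,Y)    :- first(I), tight_j(I,X,Y).

reach(X) :- first(X).
reach(Y) :- reach(X), succ(X,Y).
full     :- reach(X), last(X).

bad :- succ(X,Y), X < Z, Z < Y.
bad :- first(X), Z < X.
bad :- last(X), X < Z.
```

The *plain* ruler adds the fact `use(X,X)`. The *marked* ruler instead has two further fair coins, `m1` and `m2`, and the clauses

```
use(X,X) :- X < Y, msw(m1,Y,h).
use(Y,I) :- msw(m1,Y,h), msw(m2,I,h).
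use(X,I) :- Y < X, msw(m1,Y,h), first(I).
```

A world is *calibrated* if `full` holds and `bad` does not.

**Lemma 4 (Calibration).**

*(a) In every calibrated world of either ruler, `first`, `last` and `succ` are exactly the first position, the last position and the successor relation.*

*(b) The plain ruler has a calibrated world $W$ that is a minimal explanation of `full`. Its length is computable in time polynomial in $|W|+d$. If $r=3k+2$, then $|W|>F_{d+1}(k)$.*

*(c) If $r\ge d$ and $r+1<t\le|W|$, the marked ruler has a calibrated world whose size lies in $[t,2t)$.*

**Coin Example.** For $d=2$ and $r=5$, the word $W$ has the letter 2 at positions
$$0,\quad 1,\quad 3,\quad 11,\quad 2059,\quad 2059+2^{2059},$$
and the letter 1 everywhere between. Without the clauses for `bad`, this is the program mentioned in the introduction.

**Theorem 5 (Optimality of the size bound).** *For all $d\ge2$ and $k\ge1$ there is a program of size polynomial in $d+k$, with one fair $d$-sided die and predicates of arity at most three, that has a minimal explanation longer than $F_{d+1}(k)$. If a lifting of its query uses at most $v$ variables per graph and constants of absolute value at most $c$, then $(v+1)(c+3)>F_{d+1}(k)$.*

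## 4 Lifted Inference for Recursive Programs

### 4.1 Exact Inference

A finite set of chains can be evaluated by a finite Markov chain, whether or not frontier subsumption holds.

**Theorem 6 (Domain-liftability).** *There is an elementary function $e$ such that $\Pr_n(q)$ can be computed in time $F_{d+1}(e(|P|))\,n^{O(1)}$, with an absolute constant in the exponent. Moreover, there are polynomials $p_A$ such that, for all sufficiently large $n$,*
$$\Pr\nolimits_n(q)=\sum_{\emptyset\ne A\subseteq\Sigma}p_A(n)\,\pi(A)^n .$$

Theorem 5 only limits methods that construct a lifting. The next result limits every method. The ruler gives a small program a successor relation on a huge population, and exact inference can isolate the rare worlds in which that relation is correct.

**Theorem 7 (Unconditional lower bound).** *Let $c$ be any constant, and consider deterministic algorithms that compute $\Pr_n(q)$ in time $f(|P|)\,n^c$.*

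*(a) For programs with one fair $d$-sided die, where $d\ge2$ is fixed, there is no such algorithm with $f\in\mathscr F_d$.*

*(b) If $d$ is unrestricted, there is no such algorithm with $f$ primitive recursive.*

*Both statements also hold for approximating $\Pr_n(q\mid q'\wedge\neg q'')$ to additive error $1/3$, given that the evidence has positive probability.*

In particular, no elementary $f$ suffices even for fair coins. One might hope to do better by letting the exponent of $n$ depend on the program.

**Theorem 8 (Variable exponents).** *If a deterministic algorithm computes $\Pr_n(q)$ for all programs and all $n\ge2$ in time $n^{f(|P|)}$, with $f$ primitive recursive, then $\mathrm{EXP}=\mathrm{NEXP}$.*

### 4.2 Approximate Inference

Let $q_N$ be the disjunction of the chains of all words in $L$ of length at most $N$. Then $q_N$ implies $q$.

If $L$ is nonempty, $\Pr_n(\neg q)$ is exponentially small in $n$. Rare explanations could therefore matter a great deal to its relative accuracy. The next theorem shows that the very long ones do not.

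**Theorem 9 (Approximate liftings).** *There is an elementary function $e$ such that, for $0<\varepsilon<1$ and $N=e(|P|+\lceil1/\varepsilon\rceil)$, every $n$ satisfies*
$$\Pr\nolimits_n(q_N)\ge(1-\varepsilon)\Pr\nolimits_n(q),\qquad \Pr\nolimits_n(\neg q_N)\le(1+\varepsilon)\Pr\nolimits_n(\neg q).$$
*Both approximations can be computed in time elementary in $|P|+1/\varepsilon$, times $n^{O(1)}$.*

Queries are closed under conjunction and disjunction, and
$$\Pr\nolimits_n(q\mid q')=\frac{\Pr_n(q\wedge q')}{\Pr_n(q')},\qquad \Pr\nolimits_n(q\mid\neg q')=1-\frac{\Pr_n(\neg(q\vee q'))}{\Pr_n(\neg q')} .$$
So both conditional probabilities can be approximated additively at elementary cost. By Theorem 7, one positive and one negative observation together make the cost Ackermannian.

## 5 Related Work and Discussion

The closest work on the logical side is that of Grohe and Schwandtner (2009). They show that Datalog is uniformly bounded on linear orders without letters, which corresponds to $d=1$, and that nonemptiness is EXPTIME-complete. The counting of order types in Lemma 2 follows their approach. Van der Meyden (1997) used well-quasi-orders to obtain tractability for monadic queries over ordered data. Weitkämper (2021) eliminates recursion asymptotically from probabilistic logic programs over unordered domains. Our liftings are exact for every $n$.

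General length bounds for Higman's lemma are multiply recursive (Schmitz and Schnoebelen 2011). Theorem 3 avoids them by an induction in the style of Rackoff (1978), applied to the arch factorization of Hébrard (1991). The ruler is a yardstick construction in the tradition of Stockmeyer (1974), adapted to a language that cannot test adjacency.

Frick and Grohe (2004) proved that monadic second-order model checking on words has non-elementary parameter dependence unless $\mathrm P=\mathrm{NP}$. Lampis (2014) proved the same for unary words unless $\mathrm{EXP}=\mathrm{NEXP}$. Theorems 7 and 8 share their strategy of letting a small formula address a very large structure. The use of unary nondeterministic problems against lifted inference is due to Jaeger (see Jaeger 2015). Theorem 7 needs no assumption because recursion with a successor relation captures polynomial time, where a hierarchy theorem is available.

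Our liftable class is incomparable with the two-variable classes of Tóth et al. (2026). Those allow random binary relations, while ours allows recursion and any number of variables. Negation cannot be added: stratified negation defines the successor relation directly, and the language in the proof of Theorem 8 then gives a fixed program that is not domain-liftable unless $\mathrm E=\mathrm{NE}$. We have not determined the exact levels for several populations or for restricted forms of recursion.

## Appendix A: Proofs

### Proof of Lemma 2 (Short witnesses)

(a) Build a lettered linear order $D$ from $m$ consecutive blocks. If $J_i$ is a letter, block $i$ is one point with that letter. If $J_i=A^*$, block $i$ is a copy of $\mathbb Q$ lettered from $A$, with every letter of $A$ dense. Every word of the pattern embeds in $D$, so $q$ is derivable in $D$ by Lemma 1.

The *type* of a fact records its predicate and its constant arguments. For each argument that is a point, it records the block, the letter and the rank among those arguments. There are at most $z(z+2^zzm)^z\le T(m)$ types.

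By back-and-forth within each block, two facts of the same type are related by an automorphism of $D$. Hence the facts present after each round of bottom-up evaluation form a union of types, and evaluation stabilizes within $T(m)$ rounds.

So $q$ has a derivation tree with at most $T(m)$ levels. Each clause instance has at most $z$ children and mentions at most $z$ points. The tree therefore mentions at most $z^{T(m)+1}$ points. These points, together with the one-point blocks, spell the required word, which is in $L$ by Lemma 1.

(b) Replace each rich piece by $A^*$, where $A$ is its alphabet, and apply (a). Each resulting $u_i$ has length less than $K(m)$, so it is a subsequence of the corresponding piece. ∎

### Proof of Theorem 3 (Size of liftings)

**Splitting.** Let $v$ be a nonempty word with alphabet $A$ that is not $R$-rich. Repeatedly removing the shortest prefix that contains all of $A$ gives
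$$v=v_1a_1v_2a_2\cdots v_ja_jv_{j+1},\qquad 1\le j<R,\tag{2}$$
where the $a_i$ are letters and each $v_i$ misses a letter of $A$. To *split* $v$ is to replace it by these pieces, discarding empty ones. We call the $v_i$ *segments* and regard the $a_i$ as frozen. The *rank* of a segment, and of its split, is the size of its alphabet.

Let $w$ be a nonempty minimal explanation, initially a single segment. Suppose that there are currently $m$ pieces, including at least one segment. If all segments were $K(m)$-rich, then $|w|\ge K(m)$, and Lemma 2(b) would contradict minimality. So some segment can be split with $R=K(m)$. This leaves at most $g(m)=m+2K(m)$ pieces. Every split freezes a letter, so the process ends with $|w|$ pieces.

**Counting pieces.** Define $H_0=g$ and $H_{j+1}(x)=H_j^{x+1}(x)$. These functions are increasing and exceed their arguments. We claim that, starting from at most $x$ pieces, any sequence of splits of rank at most $j$, followed by at most one further split, leaves at most $H_j(x)$ pieces.

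For $j=0$ there is at most one split. For $j+1$, splits of rank at most $j+1$ create no segment of rank $j+1$, so at most $x$ of them have rank $j+1$. Cutting the sequence after each of these gives at most $x+1$ phases, each covered by the claim for $j$. This proves the claim.

After the first split of $w$, all ranks are at most $d-1$. Hence $|w|\le H_{d-1}(g(1))$.

**Comparison with $F_j$.** Since $g$ is elementary in $x$ and $z$, there is an absolute constant $c\ge1$ with $g(x)\le F_2^c(x)$ for $x\ge z$. Let $\varphi(x)=c(x+1)$. For $x\ge z+c$ we have $\varphi(x)\le F_2(x)$, and therefore
$$\varphi(H_1(x))\le F_2^{\,c(x+1)+1}(x)\le F_3(\varphi(x)).$$
If $\varphi(H_j(x))\le F_{j+2}(\varphi(x))$ for all such $x$, then
$$\varphi(H_{j+1}(x))\le F_{j+2}^{x+1}(\varphi(x))\le F_{j+3}(\varphi(x)).$$
Thus $|w|\le F_{d+1}(\varphi(g(z)+c))$, and the argument of $F_{d+1}$ is elementary in $z$. ∎

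### Proof of Lemma 4 (Calibration)

(a) By induction on derivations, every fact `far_j(i,x,y)`, `tight_j(i,x,y)` or `next_j(x,y)` has $x<y$. If `bad` fails, then `succ` relates only adjacent positions, `first` holds at most at $0$, and `last` holds at most at $n-1$. If `full` holds, a `succ` path joins these two positions, so it contains every adjacent pair.

**The words $W_\rho$.** For (b) and (c), let $\rho:\mathbb N\to\mathbb N$ satisfy $\rho(x)\le x$. Define
$$G_1(x)=x+1,\qquad G_{j+1}(x)=G_j^{\,2^{\rho(x)}}(x).$$
Place the letter $d$ at positions $G_d^i(0)$ for $0\le i\le r$. Then proceed for $j=d-1,\dots,1$. Whenever $x$ and $G_{j+1}(x)$ are consecutive positions with letters greater than $j$, place $j$ at $G_j^i(x)$ for $0<i<2^{\rho(x)}$.

This fills all positions from $0$ to $G_d^r(0)$ and defines a word $W_\rho$. Between consecutive positions $x<y$ with letters greater than $j$, it has exactly $2^{\rho(x)}-1$ letters $j$. It can be generated from left to right with one counter for each letter. In particular, the letters at positions up to $p$, and whether the word ends by position $p$, depend only on $\rho(0),\dots,\rho(p-1)$.

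We claim that a world whose rolls spell $W_\rho$, and in which `use` is the graph of $\rho$, is calibrated.

*Soundness.* Interpret `first` and `last` as the two ends, let `reach` and `full` be true, and let `bad` be false. Interpret the other predicates, for $x<y$, as follows.

- `far_j(i,x,y)`: at least $2^i-1$ letters $j$ lie strictly between $x$ and $y$.
- `tight_j(i,x,y)`: both ends carry letters at least $j$, no larger letter than $j$ lies between them, and exactly $2^i-1$ letters $j$ do.
- `next_j(x,y)`: $x$ and $y$ are consecutive among positions with letters at least $j$.

This interpretation satisfies every clause. For the two halving clauses, a letter $j$ with at least $2^i-1$ copies on each side, out of $2^{i+1}-1$ in total, has exactly that many on each side. So every derived fact is true in this interpretation, and `bad` is not derived.

*Completeness.* We derive `succ(p,p+1)` by induction on $p$. The facts `succ(i,i+1)` for $i<p$ suffice to derive every true `far_j` fact with index at most $p$.

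Let $x_j\le p<y_j$ be consecutive among positions with letters at least $j$. The fact `next_d` for $(x_d,y_d)$ follows from `CHAIN`. Given `next_{j+1}` for $(x_{j+1},y_{j+1})$, we obtain `tight_j` for this pair with index $\rho(x_{j+1})\le p$. Halving down to index $0$ yields `next_j` for $(x_j,y_j)$. At $j=1$ this is `succ(p,p+1)`. Hence `full` is derived, proving the claim.

(b) Let $W=W_\rho$ for $\rho(x)=x$. Generating $W$ computes its length in polynomial time. By soundness, any derivation of `full` in $W$ mentions every position. By Lemma 1, $W$ is therefore minimal.

Here $G_2(x)=x+2^x$, so $G_2^2(x)>2^{x+2^x}\ge2^{x+1}(x+1)>F_2(x)$. If $G_j^2\ge F_j$, then
$$G_{j+1}^2(x)\ge G_j^{\,2\cdot2^x}(x)\ge F_j^{\,2^x}(x)\ge F_{j+1}(x).$$
Since $G_d^k(0)\ge k$, we get
$$|W|>G_d^{3k+2}(0)\ge F_d^{k+1}(k)=F_{d+1}(k).$$

(c) For $0\le i\le p$, let $\rho_{p,i}(x)$ equal $x$ for $x<p$, equal $i$ for $x=p$, and equal $0$ for $x>p$. Let $\ell(p,i)=|W_{\rho_{p,i}}|$. Counting the letters placed in each gap gives
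$$|W_\rho|=r+1+\sum_{x\text{ not last}}(W_\rho[x]-1)(2^{\rho(x)}-1).$$
Thus $\ell(p,i)=\alpha_p+\beta_p(2^i-1)$, where $\alpha_p\ge r+1$ and $0\le\beta_p<d$ do not depend on $i$. As $r\ge d$, it follows that $\ell(p,i+1)\le2\ell(p,i)$. Also $\ell(p,p)=\ell(p+1,0)$, $\ell(0,0)=r+1$, and $\ell(p,i)=|W|$ for large $p$.

Take the lexicographically first pair with $\ell(p,i)\ge t$. It has $i\ge1$, $\beta_p>0$ and $\ell(p,i)<2t$. In particular, $p$ and $i$ are positions of the word. Let `m1` show heads only at $p$, and `m2` only at $i$. Then `use` is the graph of $\rho_{p,i}$, so the world is calibrated. ∎

### Proof of Theorem 5 (Optimality of the size bound)

Take the plain ruler with $r=3k+2$ and the query `full`. Lemma 4(b) gives the first statement.

Some graph of the lifting holds in $W$ under an assignment to at most $v$ variables. The unassigned positions form at most $v+1$ intervals. Suppose that one has more than $c+2$ positions, and delete a position from it. Every position or difference that changes has absolute value greater than $c$ both before and after. So the constraint is still satisfied, and the tested letters are unchanged. This contradicts the minimality of $W$. Hence $|W|\le v+(v+1)(c+2)<(v+1)(c+3)$. ∎

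### Proof of Theorem 6 (Domain-liftability)

Given $N$, compute $L\cap\Sigma^{\le N}$ by evaluating the program on each word. Read a random world from left to right, keeping as state the set of its subsequences of length at most $N$. This is a Markov chain with at most $2^{(d+1)^N}$ states, and its state determines whether $q_N$ holds. Powering the transition matrix computes $\Pr_n(q_N)$ in time elementary in $N+z$, times $n^{O(1)}$.

For $N$ as in Theorem 3, $q_N$ is equivalent to $q$. Inequality (1) absorbs the elementary overhead into the argument of $F_{d+1}$.

States only grow, so the matrix is triangular in a suitable order. Each diagonal entry is $\pi(A)$, where $A$ is the set of letters that leave the state unchanged. The Jordan form gives the stated formula once $n$ is at least the number of states. ∎

### Proof of Theorem 7 (Unconditional lower bound)

We use the following result (Papadimitriou 1985; see Dantsin et al. 2001). For every polynomial-time language $\mathcal B$ of binary words there is a definite function-free program $D_{\mathcal B}$, with a nullary predicate `acc`, that has the following property. Given the relations `first`, `last`, `succ`, `bit_0` and `bit_1` of a word of length at least two, it derives `acc` exactly when the word is in $\mathcal B$.

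When $D_{\mathcal B}$ is added to a ruler, we have
$$\begin{aligned}
\Pr\nolimits_n(\text{calibrated})&=\Pr\nolimits_n(\mathtt{bad}\vee\mathtt{full})-\Pr\nolimits_n(\mathtt{bad}),\\
\Pr\nolimits_n(\mathtt{acc}\wedge\text{calibrated})&=\Pr\nolimits_n(\mathtt{bad}\vee(\mathtt{full}\wedge\mathtt{acc}))-\Pr\nolimits_n(\mathtt{bad}).
\end{aligned}\tag{3}$$
Each term on the right is the probability of a query.

Suppose that an algorithm as in the theorem exists. We may take $f$ to be increasing. For each $k$, use the plain ruler with $r=3k+2$. In case (a) $d$ is fixed, and in case (b) we take $d=\max(k,2)$. Let $n(k)=|W|$. By Lemma 4(b) and Section 2.2, for every polynomial $p$,
$$f(p(k))\le n(k)\quad\text{for all large }k.\tag{4}$$

Let $a$ be a large integer. The function $n(k)^a$ is time constructible by Lemma 4(b). By the time hierarchy theorem (Hennie and Stearns 1966), some language $\mathcal A$ is decided by a machine $M$ in time $O(n(k)^a)$ on inputs of length $k$, but is not decidable in time $O(n(k)^{a-1})$.

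Let $\mathcal B$ consist of the words $y=x10^j$ such that $M$ accepts $x$ within $|y|^{a+1}$ steps. This language is in polynomial time.

Given $x$ of length $k$, form a program from the ruler, $D_{\mathcal B}$, and $O(k)$ clauses defining the bits. These clauses name positions $0,\dots,k$ using `first` and `succ`, assign them the bits of $x1$, and assign $0$ to all later positions. The program has size polynomial in $k$.

Put $n=n(k)$, which exceeds $k+1$. A calibrated world of size $n$ exists. By Lemma 4(a), in every such world `acc` holds exactly when $x10^{n-k-1}\in\mathcal B$. For large $k$, this means $x\in\mathcal A$. So $\Pr_n(\mathtt{acc}\mid\mathtt{full}\wedge\neg\mathtt{bad})$ is $1$ if $x\in\mathcal A$, and is $0$ otherwise.

We can determine this value with one call to the approximation algorithm, or by (3) with two calls to the exact algorithm. By (4), this decides $\mathcal A$ in time $O(n(k)^b)$, where $b$ does not depend on $a$. Choosing $a>b$ gives a contradiction. ∎

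### Proof of Theorem 8 (Variable exponents)

Let $\mathcal A\in\mathrm{NE}$, and identify an input $x$ with the integer $m$ whose binary expansion is $1x$. There are an integer $c\ge1$ and a predicate $V$, computable in time polynomial in $m$, such that $m\in\mathcal A$ exactly when
$$\nu_m=|\{y\in\{0,1\}^{m^c}:V(m,y)\}|>0.$$

For a length $n$, let $k$ be the largest integer with $5k^{c+1}\le n$, and let $b=k^c+1$. Let $\mathcal B$ contain the words of length $n$ of the form
$$1^m\,0\,y\,u\,0\cdots0,\qquad 1\le m\le k,\quad |y|=m^c,\quad V(m,y),\quad |u|=mb,$$
where $u$ is arbitrary. The part before the final padding has length at most $5k^{c+1}$. The language $\mathcal B$ is in polynomial time, and
$$|\mathcal B\cap\{0,1\}^n|=\sum_{m=1}^k\nu_m2^{mb}.\tag{5}$$
Since $\nu_m<2^b$, the numbers $\nu_m$ are digits of (5) in base $2^b$.

Given a large $m$, put $t=5m^{c+1}$. Find the least $d\ge2$ with $F_\omega(d)\ge t$. This takes time polynomial in $t$ if evaluations are cut off at $t$. Form a program $P$ from the marked ruler with $r=3d+2$, the program $D_{\mathcal B}$, and a new fair coin that supplies the bits. Its size is polynomial in $d$.

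By Lemma 4(b) and (c), some $n\in[t,2t)$ has a calibrated world. We find one by trying each $n$ in (3). Calibration is independent of the new coin, so Lemma 4(a) gives
$$\Pr\nolimits_n(\mathtt{acc}\mid\text{calibrated})=2^{-n}|\mathcal B\cap\{0,1\}^n|.$$
From (3) and (5) we recover $\nu_m$.

We may assume that $f$ is increasing. As $m$ grows, so does $d$, and eventually $2^{f(|P|)}\le F_\omega(d-1)<t$. The total time is therefore $t^{O(\log t)}=2^{O(|x|^2)}$. Thus $\mathrm{NE}\subseteq\mathrm{EXP}$, and padding gives $\mathrm{NEXP}=\mathrm{EXP}$. ∎

### Proof of Theorem 9 (Approximate liftings)

The running time follows from the proof of Theorem 6. Let $L_N$ be the set of worlds satisfying $q_N$. It agrees with $L$ on words of length at most $N$, so we need only consider $n>N$. We may assume that $L$ is nonempty.

Put $\delta=2^{-z}$. All the numbers $\pi(A)$ have a common denominator of at most $2^z$. So each letter has probability at least $\delta$, and distinct values of $\pi(A)$ differ by at least $\delta$.

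**The first inequality.** Let $K_0=K(1)$. By Lemma 2(a), $L$ has a word of length less than $K_0$. For $N\ge K_0$, a world satisfies $q_N$ if each of $K_0$ disjoint blocks contains every letter. Hence
$$\Pr\nolimits_n(\neg q_N)\le dK_0(1-\delta)^{\lfloor n/K_0\rfloor}.$$
This is at most $\varepsilon$ beyond an elementary threshold on $n$.

For the second inequality, we show that $L\setminus L_N$ has probability at most $\varepsilon\Pr_n(\neg q)$.

**Step 1: A bounded factorization.** Call a nonempty $A\subseteq\Sigma$ *safe* if $A^*\cap L=\emptyset$. By Lemma 2(a), a $K_0$-rich word with an unsafe alphabet lies in $L_{K_0}$. So in a word outside $L_{K_0}$, any segment with an unsafe alphabet can be split by (2) with $R=K_0$.

Splits lower the rank. We therefore reach a factorization into at most $m_0=(2K_0)^d$ pieces, each a single letter or a word with a safe alphabet. For every word outside $L_{K_0}$, fix a factorization into such pieces with as few pieces as possible.

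If no alphabet is safe, these words have length at most $m_0$, and we are done. Otherwise let $\lambda$ be the maximum of $\pi(A)$ over safe $A$. Call a safe alphabet *top* if it attains this maximum.

**Step 2: A lower bound on $\Pr_n(\neg q)$.** A *spine* of order $j$ is a pattern
$$A_1^*\,c_1\,A_2^*\cdots c_{j-1}\,A_j^*,$$
with every $A_i$ top and $c_i\notin A_i$. Let $k\ge1$ be the largest order, not exceeding $m_0$, of a spine disjoint from $L$. A word matches a spine in at most one way. Hence, for $n\ge m_0$,
$$\Pr\nolimits_n(\neg q)\ge\binom n{k-1}\delta^{k-1}\lambda^{n-k+1}\ge(\delta/m_0)^{m_0}\,n^{k-1}\lambda^n.\tag{6}$$

**Step 3: Few pieces are heavy.** Let $K_1=K(2m_0)$. Call a piece *heavy* if it has a top alphabet and is $(K_1+1)$-rich, and *light* otherwise. We claim that a word $w\notin L_{K_1}$ has at most $k$ heavy pieces.

Let the heavy pieces have alphabets $A_1,\dots,A_j$ in order. We choose letters $c_i\notin A_i$ as follows.

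- If $A_{i+1}=A_i$, some letter between the two pieces lies outside $A_i$. Otherwise they could be merged, along with everything between them, into one piece. Take this letter.
- If $A_{i+1}\ne A_i$, then $A_{i+1}\not\subseteq A_i$, since both have probability $\lambda$. Take $c_i$ from the first of the $K_1+1$ factors of piece $i+1$.

Every word of the resulting spine of length less than $K_1$ is a subsequence of $w$. By Lemma 2(a), the spine is disjoint from $L$. Since $j\le m_0$, it follows that $j\le k$.

**Step 4: Weights.** Give a word $v$ the weight $\pi(v)\lambda^{-|v|}$, which is multiplicative. For a top alphabet $A$, the weights on $A^\ell$ form a probability distribution.

Call $v$ *$R$-poor* if its alphabet is safe and either that alphabet is not top or $v$ is not $R$-rich. The words of length $\ell$ over a safe alphabet that is not top have total weight at most $(1-\delta)^\ell$. In a word with a top alphabet that is not $R$-rich, one of $R$ disjoint blocks of length $\lfloor\ell/R\rfloor$ misses a letter. These words have total weight at most $dR(1-\delta)^{\lfloor\ell/R\rfloor}$ for each alphabet.

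Summing over alphabets and lengths, the $R$-poor words of length at least $\ell$ have total weight at most
$$\Gamma(R)(1-\delta)^{\lfloor\ell/R\rfloor},\qquad\text{where }\Gamma(R)=2^ddR^2/\delta.\tag{7}$$
All possible light pieces therefore have total weight at most $\Gamma_1=\Gamma(K_1+1)+1/\delta$. The possible heavy pieces of any given length have total weight at most $2^d$.

**Step 5: The error.** Let $M\ge2$, let $R=K(m_0M)$, and take $N\ge\max(R,m_0M)$. Consider $w\in L\setminus L_N$ of length $n>N$.

Suppose that all light pieces of $w$ are shorter than $M$ and all heavy pieces are $R$-rich. Breaking the light pieces into letters and applying Lemma 2(b) would give $w\in L_R$. So one of the following holds:

1. Some light piece has length at least $M$.
2. All light pieces are shorter than $M$, and some heavy piece is $R$-poor.

To bound the weight of each class, sum over the number of pieces, the choice of which are heavy, the exceptional piece, and the contents of all pieces. Once the other pieces are fixed, the lengths of $j\ge1$ heavy pieces have a prescribed sum, and so can be chosen in at most $n^{j-1}$ ways. Put $C=m_04^{m_0}(2^d\Gamma_1)^{m_0}$.

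By Step 3 and (7), the first class has weight at most
$$C\,n^{k-1}(1-\delta)^{\lfloor M/(K_1+1)\rfloor}.$$

In the second class, sum over the exceptional piece using (7). If other heavy pieces remain, there are at most $k-1$ of them, giving at most $n^{k-2}$ choices of lengths. If none remain, the exceptional piece has length at least $n-m_0M$. So this class has weight at most
$$C\,\Gamma(R)\,n^{k-1}\Bigl(\tfrac1n+(1-\delta)^{\lfloor(n-m_0M)/R\rfloor}\Bigr).$$

Multiplying these weights by $\lambda^n$ gives probabilities, which we compare with (6). The factor $n^{k-1}\lambda^n$ cancels. First choose $M$ so that the first class contributes at most $\frac\varepsilon2\Pr_n(\neg q)$. Then choose $N$ so that the second class does too, for all $n>N$. Since $d\le2^z$, both choices can be made elementary in $z+1/\varepsilon$. ∎
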